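# The Price of Estimating All $f$-Divergences in One Shot

Claude

*Autonomous unpublished manuscript*

## Abstract

Every $f$-divergence between two distributions is a weighted integral of a one-parameter family of Bayes risks. A short list of averages, fixed in advance, therefore yields all $f$-divergences at once. We determine what becomes of this for $K\ge3$ distributions. A family of divergences that represents all others, even with signed weights, must have the metric entropy of the whole class, up to logarithms. Statistics that are not divergences can do better. For Lipschitz statistics and for bounded statistics, we find the complete trade-off between the logarithm of their number, the tolerance to which they are known, and the final accuracy, again up to logarithms. At essentially the tolerance needed for one divergence, polynomially many bounded statistics suffice for all divergences exactly when $K\le4$.

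## 1 Introduction

Many divergences are used to compare distributions, and the one that is wanted may not be known when the data are processed. Song, Reid, Williamson and Smola [1] address this for two distributions. They write an $f$-divergence as $\int\Delta r_c\,\gamma(c)\,dc$, where $\Delta r_c$ is the reduction in Bayes risk at cost $c$ and only the weight $\gamma$ depends on $f$ (see also [2, 3]). They then keep running averages for finitely many costs. For normalized $f$, a list of $O(1/\epsilon)$ averages, each known to within a constant multiple of $\epsilon$, gives every divergence to within $\epsilon$.

Divergences among $K$ distributions are tied to multiclass Bayes risks in the same way [4, 5], so one would like a multiclass substitute for the costs $c$. Nonnegative weights meet a known obstacle: extremal convex functions are dense in dimension two and higher [6, 7]. Kleinberg et al. [8] show that proper scoring rules on four or more classes have no finite-parameter generating family. However, extremality says nothing about signed weights, nonconvex statistics or nonlinear decoding, and an estimator is free to use all three.

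We allow all three, and ask for the least number $n$ of statistics that determine every divergence to within $\epsilon$ when each is known to within $\delta$. Table 1 gives the answer when $\delta$ is close to $\epsilon$. For its last two rows we find the answer at every smaller tolerance as well.

**Table 1:** The exponent $e$ in $\log n=\epsilon^{-e+o(1)}$ at tolerance $\delta=\epsilon/\log^2(1/\epsilon)$. An entry $0$ means that $n$ is polynomial in $1/\epsilon$. The first column is the setting of [1].

| Statistics allowed | $K=2$ | $K=3$ | $K=4$ | $K\ge5$ |
|---|---|---|---|---|
| Divergences (Bayes risks) | $0$ | $1$ | $3/2$ | $(K-1)/2$ |
| Lipschitz | $0$ | $1/2$ | $1$ | $(K-2)/2$ |
| Bounded | $0$ | $0$ | $0$ | $\frac{(K-1)(K-4)}{2(K-2)}$ |

Existing tools give two upper bounds. Storing a net of all divergences gives $e=(K-1)/2$ [9]. Fourier expansions [10], combined with the Sobolev regularity of convex functions used by Kiderlen [11], give polynomial $n$ at a suitably small tolerance. The closest work on the number of statistics is that of Gopalan et al. [12], who find the approximate rank of convex functions of one variable. Arora et al. [13] show that small classes of discriminators cannot control the Wasserstein distance, but their separating function need not be convex. We know of no earlier superpolynomial lower bound for our problem.

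Section 2 sets up the problem and states the main theorems. Section 3 constructs an optimal scheme, Section 4 bounds the stability of arbitrary schemes, and Section 5 returns to integral representations. Proofs are in the Appendix.

## 2 Relation between $f$-Divergences and Posterior Statistics

Fix $K\ge3$ and put $d=K-1$. Let $S\subset\mathbb R^K$ be the probability simplex, $\pi$ its centre and $\mathbb A$ its affine hull. Constants $c,C$, and those implicit in $\lesssim$ and $O(\cdot)$, depend only on $K$ and on the order of any derivative involved. We take $\epsilon$ sufficiently small and write $\Lambda=\log(1/\epsilon)$. Nets are subsets of the class they cover, in the supremum norm on $S$.

**$f$-Divergences** An *experiment* consists of distributions $Q_1,\dots,Q_K$. Draw a uniform label $Y$ and then $X\sim Q_Y$, and let $\eta(X)\in S$ be the posterior. Its law $\mu$ has mean $\pi$. Every law on $S$ with mean $\pi$ arises in this way: take $X\sim\mu$ and $P(Y=i\mid X)=X_i$. The $f$-divergence of the experiment is
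$$I_\phi=\mu(\phi):=\int\phi\,d\mu,\qquad \phi(x)=Kx_K\,f(x_1/x_K,\dots,x_{K-1}/x_K).$$
We work with the class $\Phi$ of convex, $1$-Lipschitz generators $\phi$ with $\phi(\pi)=0$. Up to scale, it contains the reduction in Bayes risk for every bounded loss. It also contains every $f$-divergence once $\eta$ is bounded away from the boundary, as assumed in [1].

**Statistics** Let $\mathcal G_0$ be the class of Borel functions $S\to[-1,1]$, and let $\mathcal G_1$ consist of its $1$-Lipschitz members. Thus $\Phi\subset\mathcal G_1\subset\mathcal G_0$. Lipschitz statistics are stable when $\eta$ is replaced by an estimate.

**One-Shot Schemes** An *$(\epsilon,\delta)$-scheme* consists of statistics $\psi_1,\dots,\psi_n$ and an arbitrary decoder. For every experiment, given any numbers $s_i$ with $|s_i-\mu(\psi_i)|\le\delta$, the decoder must return each $I_\phi$, $\phi\in\Phi$, to within $\epsilon$. Let $n(\mathcal G;\epsilon,\delta)$ be the least size of a scheme with statistics in $\mathcal G$.

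For $\mathcal G_0$ this is the non-adaptive statistical query model [14]. The decoder knows only the size of the errors, as when risks are estimated separately or rounded. Our lower bounds concern this model; they are not sample-size bounds for estimators that retain the data. If $\phi$ is known in advance, one statistic with $\delta=\epsilon$ suffices.

**The Price of One Shot** Our first theorem says that when the statistics are themselves divergences, essentially all of them have to be stored.

**Theorem 1** *For $\epsilon^{6/5}\le\delta\le\epsilon/2$,*
$$(\delta/\epsilon)^6\,\Lambda^{-2}\,\epsilon^{-d/2}\ \lesssim\ \log\big(2n(\Phi;\epsilon,\delta)\big)\ \lesssim\ \epsilon^{-d/2}.$$

The second gives the whole trade-off for general statistics.

**Theorem 2** *Put*
$$\Gamma_0=\delta^{d/(d-1)}\epsilon^{-d/2},\qquad \Gamma_1=\delta\,\epsilon^{-(d+1)/2}.$$
*For $\alpha\in\{0,1\}$ and $0<\delta\le c\epsilon/\Lambda$,*
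$$\Lambda^{-(K+1)/2}\,\Gamma_\alpha\ \lesssim\ \log\big(2n(\mathcal G_\alpha;\epsilon,\delta)\big)\ \lesssim\ \Lambda+\Lambda^3\Gamma_\alpha .$$
*The lower bound holds for all $\delta\le1$. The upper bound is attained by a linear decoder.*

The lower bounds use only experiments whose posterior probabilities are all at least $1/(2K)$.

## 3 An Optimal One-Shot Scheme

The upper bound comes from a weighted representation of divergences. Put $\beta=\alpha+(d-3)/2$.

**Theorem 3** *Let $\alpha\in\{0,1\}$ and $1\le M\le\epsilon^{-(d-\alpha)/2}$. There are $\psi_1,\dots,\psi_n\in\mathcal G_\alpha$, with $\log n\lesssim M\Lambda$, such that each $\phi\in\Phi$ has weights $\gamma_i$ satisfying*
$$\Big\|\phi-\sum_i\gamma_i\psi_i\Big\|_\infty\le\frac\epsilon2,\qquad \sum_i|\gamma_i|\le W:=C\Lambda\Big(1+\epsilon^{-\beta}M^{-\frac{d-1}{d-\alpha}}\Big).\tag{1}$$

Algorithm 1 then has error at most $\epsilon/2+W\delta$.

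> **Algorithm 1** One-Shot Estimation of $f$-Divergences
>
> 1. Fix a net $\psi_1,\dots,\psi_n$ of the bundles defined below.
> 2. Obtain estimates $s_i$ of $\mu(\psi_i)$ with tolerance $\delta$.
> 3. Given $\phi$, choose weights satisfying (1) and return $\sum_i\gamma_is_i$.

**Step 1** Let $D_r$ be the open ball of radius $r$ in $\mathbb R^d$. Fix a smooth $\chi:\mathbb R^d\to[0,1]$ that equals $1$ on $D_1$ and is supported in $D_2$. A *packet of size $A$* is a function
$$x\mapsto\chi(\ell(x)/2)\cos(\xi\cdot\ell(x)+\theta),$$
where $\ell:\mathbb A\to\mathbb R^d$ is affine, $|\ell|\le A$ on $S$, and $|\xi|\le A$. Discretizing these $O(1)$ parameters gives a $t$-net of cardinality $(2A/t)^{O(1)}$, for $t\le1\le A$.

A *bundle* is a member of $\mathcal G_\alpha$ that is a linear combination of at most $\lceil M\rceil$ packets of size $C/\epsilon$, with coefficients in $[-1,1]$. The bundles have an $\epsilon^{d+1}$-net with $\log n\lesssim M\Lambda$. We write $\mathcal K$ for their closed convex hull.

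**Step 2** As in [1], the $s_i$ may be batch or running averages of $\psi_i(\hat\eta(x))$.

**Step 3** The weights come from smoothing the decision problem behind $\phi$. The supporting affine functions of $\phi$ at interior points of $S$ have the form $x\cdot a$ with $a\in[-3,3]^K$. Add $[-1,0]^K$ to the closed convex hull of these vectors. This gives a convex body $B$ with $\phi(x)=\max_{a\in B}x\cdot a$ on $S$, and we extend $\phi$ to $\mathbb R^K$ by that formula.

For $\tau\ge1$, let $a$ have density proportional to $e^{\tau x\cdot a}$ on $B$. Define
$$F_\tau(x)=\mathbb E[x\cdot a],\quad V_\tau(x)=\operatorname{Var}(\tau x\cdot a),\quad A_\tau(x)=I+\tau^2\operatorname{Cov}(a),$$
and the local norm $\|v\|_x^2=v^\top A_\tau(x)v$. Since $\partial_\tau F_\tau=\tau^{-2}V_\tau$,
$$\phi=F_1+\int_1^\tau V_s\,\frac{ds}{s^2}+(\phi-F_\tau).\tag{2}$$
The next lemma collects facts familiar from simulated annealing and the entropic barrier [15, 16].

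**Lemma 4** *Uniformly in $\phi,\tau,x$:*

*(a) $0\le\tau(\phi-F_\tau)\le K$.*

*(b) $|\partial_v^kV_\tau(x)|\lesssim\|v\|_x^k$ for $k\ge0$, and $|\partial_v^2(\tau F_\tau)(x)|\lesssim\|v\|_x^2$.*

*(c) There is a constant $\rho_0\in(0,1/(2\sqrt K)]$ such that $\|x'-x\|_x\le\rho_0$ implies $\frac12\|\cdot\|_x\le\|\cdot\|_{x'}\le2\|\cdot\|_x$.*

We cover $S$ by small balls of the local norm, following Hörmander [17]. They play the role of the Macbeath regions in polytope approximation [18]. We count them by a change of variables of the kind used by Klartag [19].

**Lemma 5** *For each $\phi\in\Phi$ and $\tau\ge1$ there are finitely many affine bijections $T_j:\mathbb R^d\to\mathbb A$ with $T_j(0)\in S$, smooth functions $p_j\ge0$, and numbers $1\le\lambda_j\lesssim\tau$ with the following properties.*

*(a) The sets $T_j(D_1)$ cover $S$, and $\sum_jp_j=1$ on $S$. Each $p_j\circ T_j$ is supported in $D_2$, with derivatives of every order $O(1)$.*

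*(b) The cells $T_j(D_4)$ can be given $O(1)$ colours so that cells of equal colour are disjoint.*

*(c) $T_j^{-1}$ is $O(\lambda_j)$-Lipschitz. If $v_j$ is the $d$-volume of the $j$th cell, then*
$$\sum_j\lambda_j^\alpha\lesssim\tau^{(d+\alpha)/2}\quad(\alpha=0,1),\qquad \sum_j\lambda_j^2v_j\lesssim\tau .$$

*(d) On $D_3$, the derivatives of every order of $V_\tau\circ T_j$ are $O(1)$, as are those of $F_1\circ T_j$ when $\tau=1$. The function $\tau(\phi-F_\tau)\circ T_j$ is bounded, Lipschitz and semiconvex there, with constants $O(1)$.*

Here $u$ is *$A$-semiconvex* if $u+A|\cdot|^2$ is convex. Packets on disjoint cells can share one bundle, which is what saves weight.

**Lemma 6** *Let $1\le\tau\le M^{2/(d-\alpha)}$ and $1\le R\le1/\epsilon$. Suppose each $u_j=(up_j)\circ T_j$ is $O(1)$-Lipschitz and*
$$\int_{|\xi|\le R}(1+|\xi|)^\alpha|\hat u_j(\xi)|\,d\xi\le P.$$
*Then $u$ is within $O(1/R)$ of $CP\tau^\alpha\mathcal K$ on $S$.*

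## 4 Stability of Arbitrary Schemes

Fix a cube $\mathcal C\subset\mathbb A$, centred at $\pi$, on which all coordinates are at least $1/(2K)$. A *perturbation* is a signed measure $\nu$ on $\mathcal C$, of total variation $1$, that annihilates affine functions. If $\nu'$ is the reflection of $\nu^+$ through $\pi$, then $\nu^++\nu'$ and $\nu^-+\nu'$ are posterior laws with difference $\nu$. Hence every $(\epsilon,\delta)$-scheme satisfies
$$\nu(\phi)>2\epsilon\ \text{ for some }\phi\in\Phi\quad\Longrightarrow\quad\max_i|\nu(\psi_i)|>\delta .\tag{3}$$

Against divergences, we use random signs on a grid. Lemma 5 controls the coarse parts of all convex functions at once, so a union bound is needed only for their small remainders.

**Lemma 7** *Let $\psi_1,\dots,\psi_n\in\Phi$, let $N\ge2$ be an integer, and let $1\le\tau\le N^2$. There are a perturbation $\nu$ and $\phi\in\Phi$ with $\nu(\phi)\gtrsim N^{-2}$ and*
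$$\max_i|\nu(\psi_i)|\lesssim N^{-2}\left[\sqrt{\log N}\,\Big(\frac\tau{N^2}\Big)^{1/4}+\Big(\frac{\log 2n}{\tau N^{d-2}}\Big)^{1/2}\right].$$

Against general statistics, we place thin oscillating plates, shaped like curvelets [20], along a random surface. A convex function with a crease along the surface detects every plate. A fixed statistic detects few, because the height and slope of the surface stay unpredictable at every scale. This is a form of local nondeterminism [21], and the moment argument of Khas'minskii [22] turns it into an exponential bound.

**Lemma 8** *Let $\psi_1,\dots,\psi_n\in\mathcal G_\alpha$, let $N,L\ge1$ be integers, and put $h=2^{-L}$. There are a perturbation $\nu$ and $\phi\in\Phi$ with*
$$\nu(\phi)\gtrsim\frac{h^2}{N^2L},\qquad \max_i|\nu(\psi_i)|\lesssim\sqrt L\,\Big(\frac{h^2}N\Big)^{\alpha}h^{d-1}\Big(1+\frac{\log2n}{N^d}\Big).$$

## 5 Weighted Integral Representations

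For $K=2$ the primitives $\Delta r_c$ have metric entropy $O(\log(1/\delta))$. For $K\ge3$, primitives that are divergences must have nearly the entropy $\delta^{-d/2}$ of $\Phi$ itself.

**Corollary 9** *Let $\mathcal P\subset\Phi$. Suppose that each $\phi\in\Phi$ has a finite signed measure $\gamma$ on $\mathcal P$ with $I_\phi=\int I_\psi\,d\gamma(\psi)$ for all experiments. Then, for small $\delta$, every $\delta$-net of $\mathcal P$ has log-cardinality at least $c_{\mathcal P}\,\delta^{-(K-1)/2}/\log^2(1/\delta)$.*

We can also bound the stability of any parametric family. Up to constants, the largest difference in $I_\phi$ over $\Phi$ is Le Cam's distance between two experiments [23].

**Corollary 10** *Suppose $\mathcal P\subset\mathcal G_1$ has $\delta$-nets of size at most $\delta^{-p}$ for all $\delta\le1/2$, where $p\ge1$. Then there are two experiments on which some $I_\phi$ differs by at least $\epsilon$, while every statistic in $\mathcal P$ differs by $O(p\,\epsilon^{K/2}\Lambda^{(K+3)/2})$.*

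After rescaling, this applies to all bounded Bayes risks with $k$ actions, with $p=O(k)$. We have not determined the exact powers of $\Lambda$, or the full trade-off at small tolerances when the statistics must be convex.

## Appendix

We use two published results.

- The class $\Phi$ has an $\epsilon$-net of log-cardinality $O(\epsilon^{-d/2})$ [9].
- If $Z$ is a linear functional of a log-concave random vector, then $(\mathbb E|Z-\mathbb EZ|^k)^{1/k}\le C_k(\operatorname{Var}Z)^{1/2}$ [24].

We also use a *product rule*. Let $p\ge0$ be compactly supported, with $C^2$ norm $O(1)$. Near its support, let $u$ be $O(1)$-bounded, $O(1)$-Lipschitz and $A$-semiconvex. Then $up$ is $O(1+A)$-semiconvex, because $\partial_v^2(up)=p\,\partial_v^2u+2\,\partial_vu\,\partial_vp+u\,\partial_v^2p$ as distributions.

**Proof of Lemma 4** Let $a^*$ maximize $x\cdot a$ over $B$, and use polar coordinates about $a^*$. Conditionally on the direction, $\tau(\phi(x)-x\cdot a)$ is either zero or has density proportional to $s^{K-1}e^{-s}$ on an interval starting at $0$. It is therefore stochastically dominated by a Gamma$(K)$ variable. This proves (a), and shows that $U=\tau x\cdot a$ has central moments $O(1)$.

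Put $Z=\tau v\cdot a$. By [24], its centred $L^k$ norms are $O(\|v\|_x)$. The derivatives of $\theta\mapsto\log\int_Be^{\theta\cdot a}da$ are joint cumulants $\kappa$. Writing $Z^{[k]}$ for $k$ copies of $Z$, we obtain
$$\partial_v^kV_\tau=\kappa(U,U,Z^{[k]})+2k\,\kappa(U,Z^{[k]})+k(k-1)\,\kappa(Z^{[k]}),$$
$$\partial_v^2(\tau F_\tau)=\kappa(U,Z,Z)+2\kappa(Z,Z).$$
Every cumulant with a nonzero coefficient has order at least two. Hölder's inequality bounds it by a constant times a product of centred norms, which gives (b).

In the same way, $|\partial_v\|w\|_x^2|\lesssim\|w\|_x^2\|v\|_x$. Take $v=x'-x$. With $w=v$, this differential inequality gives $\|v\|_{x+sv}\le2\rho_0$ for $0\le s\le1$ when $\rho_0$ is small. For any $w\neq0$, $\log\|w\|_{x+sv}$ then changes by $O(\rho_0)$ along the segment. This proves (c). ∎

**Proof of Lemma 5** Let $E(z,r)=\{x\in\mathbb R^K:\|x-z\|_z<r\}$ and $r=\rho_0/20$. Choose a maximal family of points $z_j\in S$ whose ellipsoids $E(z_j,r)$ are disjoint. It is finite because $I\preceq A_\tau\preceq C\tau^2I$.

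If two ellipsoids of radius at most $\rho_0$ meet, Lemma 4(c) shows that their norms agree within a factor $4$. Maximality therefore implies that the $E(z_j,5r)$ cover $S$. If $E(z_i,20r)$ meets $E(z_j,20r)$, then $E(z_i,r)$ lies in $E(z_j,104r)$ and occupies a constant fraction of it. Each $j$ thus has $O(1)$ such neighbours.

Choose $T_j$ with $\|T_jy-z_j\|_{z_j}=5r|y|$, and put
$$\lambda_j=\|A_\tau(z_j)\|^{1/2},\qquad p_j=(\chi\circ T_j^{-1})\prod_{i<j}(1-\chi\circ T_i^{-1}).$$
For neighbours, the linear part of $T_i^{-1}T_j$ has norm at most $4$. This gives (a), and greedy colouring gives (b).

For (c), the Lipschitz bound follows from the choice of $T_j$. Let $\Omega\subset\mathbb R^K$ be the $\rho_0$-neighbourhood of $S$, and put $H=\tau\operatorname{Cov}(a)$. The map $x\mapsto x+\mathbb Ea$ is the gradient of a strictly convex function, so it is injective. It has Jacobian $I+H$ and is bounded on $\Omega$. Hence
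$$\int_\Omega\det(I+H)\,dx\lesssim1.\tag{4}$$
On $\Omega$ we have $|x|\ge1/(2\sqrt K)$ and $x^\top A_\tau x=|x|^2+V_\tau\lesssim1$. So the least eigenvalue of $A_\tau=I+\tau H$ is $O(1)$. Each of the other $d$ eigenvalues is at most $\tau$ times the corresponding eigenvalue of $I+H$. Therefore
$$\|A_\tau\|^{\alpha/2}(\det A_\tau)^{1/2}\lesssim\tau^{(d+\alpha)/2}\det(I+H),\qquad \|A_\tau\|\le\tau\det(I+H).\tag{5}$$
The integral of the first expression over $E(z_j,r)$ is at least $c\lambda_j^\alpha$. Summing over these disjoint sets and using (4) gives the first sum in (c).

Next, $E(z_j,r)$ contains its section by $\mathbb A$, which has $d$-volume $20^{-d}v_j$. It also contains $(1+c)z_j$, which is at distance $c/\sqrt K$ from $\mathbb A$. Its volume is thus at least $c'v_j$. The second inequality in (5) now gives the second sum.

For (d), note that $\|T_jy-z_j\|_x\lesssim|y|$ when $x$ is in the $j$th cell. The claim about $V_\tau$ follows from Lemma 4(b). The derivatives of $F_1$ are bounded on $\Omega$ because $B$ is bounded. By Lemma 4(a,b), $\tau(\phi-F_\tau)\circ T_j+C|\cdot|^2$ is bounded and convex on $D_4$. It is therefore $O(1)$-Lipschitz on $D_3$. ∎

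**Proof of Lemma 6** Fix a real Schwartz function $k$ of integral $1$ whose Fourier transform is supported in $D_1$. Put $k_R=R^dk(R\,\cdot)$ and $\tilde u_j(y)=\chi(y/2)(u_j*k_R)(y)$. Then $|\tilde u_j-u_j|\lesssim1/R$, and both functions vanish outside $D_4$. By Lemma 5(a,b), $\sum_j\tilde u_j\circ T_j^{-1}$ is within $O(1/R)$ of $u$ on $S$.

By Fourier inversion, $\tilde u_j$ is the expectation, over a random $(\xi,\theta)$ with $|\xi|\le R$, of
$$P_j(1+|\xi|)^{-\alpha}\chi(y/2)\cos(\xi\cdot y+\theta),\qquad 0\le P_j\lesssim P.$$
After composition with $T_j^{-1}$, this is a multiple of a packet of size $C/\epsilon$, supported in the $j$th cell. It is bounded by $CP$, and for $\alpha=1$ it is $CP\lambda_j$-Lipschitz.

Within each colour, sort the cells by decreasing $\lambda_j$ and cut the list into groups of $\lceil M\rceil$. The cells of a group are disjoint. The sum of its random terms, divided by $CP\max\lambda_j^\alpha$, is thus a bundle, and its expectation lies in $\mathcal K$. The maximum of $\lambda_j^\alpha$ over a group is at most its average over the preceding group. The total weight is therefore at most
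$$CP\Big(\tau^\alpha+M^{-1}\sum_j\lambda_j^\alpha\Big)\lesssim P\tau^\alpha,$$
by Lemma 5(c) and $M\ge\tau^{(d-\alpha)/2}$. ∎

**Proof of Theorem 3** Use (2) with $\tau=M^{2/(d-\alpha)}\le1/\epsilon$.

By Lemma 5(d), Lemma 6 applies to $V_s$ at level $s\le\tau$, and to $F_1$ at level $1$, with $P\lesssim1$ and $R=1/\epsilon$. Taking Riemann sums in (2), we find that $F_\tau$ is within $O(\epsilon)$ of
$$C\Big(1+\int_1^\tau s^{\alpha-2}\,ds\Big)\mathcal K\subset C'\Lambda\,\mathcal K .$$

Now let $u=\tau(\phi-F_\tau)$. By Lemma 5(d) and the product rule, $u_j$ is $O(1)$-Lipschitz and $O(1)$-semiconvex. For $|v|\le1$, consider the second difference
$$u_j(y+v)+u_j(y-v)-2u_j(y).$$
It is at least $-C|v|^2$, is supported in $D_3$, and has integral zero. Its $L^1$ norm is therefore $O(|v|^2)$. Its supremum norm is $O(|v|)$, so its squared $L^2$ norm is $O(|v|^3)$. Apply Plancherel's theorem with $v$ equal to $1/r$ times each coordinate vector. This gives
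$$\int_{r\le|\xi|\le2r}|\hat u_j|^2\,d\xi\lesssim r^{-3}\qquad(r\ge1).$$
By Cauchy–Schwarz, this annulus contributes $O(r^\beta)$ to $P$.

Take $R=1/(\tau\epsilon)$, so that $P\lesssim\Lambda(1+R^\beta)$. Lemma 6 then approximates $\phi-F_\tau=u/\tau$ to within $O(\epsilon)$, with weight at most
$$C\Lambda\tau^{\alpha-1}\big(1+(\tau\epsilon)^{-\beta}\big)\lesssim\Lambda\big(1+\epsilon^{-\beta}\tau^{-(d-1)/2}\big).$$
This is the weight in (1). Replacing the bundles by their net adds an error $W\epsilon^{d+1}\lesssim\epsilon$. Finally, replace $\epsilon$ by a small constant multiple of itself. ∎

**Proof of Lemma 7** Use orthonormal coordinates on $\mathbb A$, centred at $\pi$ and aligned with $\mathcal C$. Divide $\mathcal C$ into $N^d$ cubes of side $s\asymp1/N$, with corners $x_k$. Let $w=\partial_1^3b$, where $b\ne0$ is smooth and supported in $(0,1)^d$. With independent uniform signs $\sigma_k$, let $\nu$ have density
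$$g(x)=\sum_k\sigma_k\,w((x-x_k)/s).$$
This measure annihilates quadratic polynomials. Its total variation is a constant, by which we divide at the end. The function $s^2g+C|x|^2$ is convex and $O(1)$-Lipschitz on $S$, and its $\nu$-integral is $s^2\int g^2\asymp N^{-2}$. Rescaling it and subtracting a constant gives $\phi$.

For any function $u$ we have $\nu(u)=\sum_k\sigma_kc_k(u)$ with deterministic coefficients $c_k(u)$. Let $\|u\|_*$ be their $\ell^2$ norm. Integration by parts and Hoeffding's inequality give
$$\|u\|_*\lesssim N^{-d/2-r}\|\partial_1^ru\|_{L^2(\mathcal C)}\quad(r=1,2),\qquad \Pr\{|\nu(u)|>t\|u\|_*\}\le2e^{-t^2/2}.\tag{6}$$

*Coarse parts.* Take a union bound over an $N^{-3d}$-net of the packets of size $CN^d$. With probability at least $3/4$, all these packets $e$ satisfy
$$|\nu(e)|\lesssim\sqrt{\log N}\,\big(\|e\|_*+N^{-3d}\big).$$
Consider the cells of any $\psi\in\Phi$ at any level $t\le N^2$, and a packet with $\ell=T_j^{-1}$. On this event,
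$$|\nu(e)|\lesssim\sqrt{\log N}\;N^{-(d+3)/2}\big(\lambda_j(1+|\xi|)\big)^{3/2}\sqrt{v_j}.\tag{7}$$
For $|\xi|\le N^d$, this follows from the geometric mean of the two norm bounds in (6) and from $v_j\gtrsim\lambda_j^{-d}\gtrsim N^{-2d}$. For larger $\xi$, it follows from $|\nu(e)|\lesssim v_j\lesssim\sqrt{v_j}$.

By Lemma 5(d) and Fourier inversion, $V_tp_j$ is an integral of such packets against a uniformly rapidly decreasing function of $\xi$. Lemma 5(c) gives
$$\sum_j\lambda_j^{3/2}\sqrt{v_j}\le\Big(\sum_j\lambda_j\Big)^{1/2}\Big(\sum_j\lambda_j^2v_j\Big)^{1/2}\lesssim t^{(d+3)/4}.$$
Hence $|\nu(V_t)|\lesssim\sqrt{\log N}\,N^{-(d+3)/2}t^{(d+3)/4}$. The same bound with $t=1$ holds for $F_1$. Integrating as in (2), we get, for all $\psi\in\Phi$ simultaneously,
$$|\nu(F_\tau)|\lesssim\sqrt{\log N}\;N^{-2}(\tau/N^2)^{(d-1)/4}.$$

*Remainders.* By Lemma 5(a,c,d),
$$\int_S|\nabla(\psi-F_\tau)|^2\lesssim\tau^{-2}\sum_j\lambda_j^2v_j\lesssim1/\tau.$$
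The remainders of $\psi_1,\dots,\psi_n$ do not depend on the signs. By (6) with $r=1$, with probability at least $3/4$ their $\nu$-integrals are all $O\big(N^{-1-d/2}\sqrt{\log(2n)/\tau}\big)$. Both events hold for some choice of signs. Since $d\ge2$, the lemma follows. ∎

**Proof of Lemma 8** Put $q=d-1$. We first work in $\mathbb R^q\times\mathbb R$, with coordinates $(y,t)$.

*The plates.* Fix $w\in C_c^\infty(-2,2)$ with
$$\int u^kw(u)\,du=0\quad(0\le k\le d),\qquad \int(u-\sigma)_+\,w(u)\,du=\sigma\quad(\sigma=\pm1).$$
It exists because the functions being integrated are linearly independent on $(-2,2)$. Put $w_0=w$ and $w_1(u)=\int_u^\infty w$. Both have compact support and vanishing moments up to order $q$, so
$$|\hat w_\alpha(\omega)|^2\lesssim|\omega|^q.\tag{8}$$

Let $b$ be smooth, equal to $1$ near $[-\frac12,\frac12]^q$, and supported in $(-\frac34,\frac34)^q$. With independent pairs $(\xi_{lk},\zeta_{lk})$ uniform on $[-1,1]\times[-1,1]^q$, define
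$$G(y)=\sum_{l=1}^L\sum_{k\in\mathbb Z^q}4^{-l}\big(\xi_{lk}+\zeta_{lk}\cdot(2^ly-k)\big)\,b(2^ly-k).$$
For every outcome, $|G|+|\nabla G|\lesssim1$ and $\|\nabla^2G\|\lesssim L$.

Let $y_1,\dots,y_m$ be the points of $2h\mathbb Z^q\cap[0,1)^q$, so that $m=(2h)^{-q}$. Let $G_j$ be the tangent affine function of $G$ at $y_j$. With independent uniform signs $\sigma_j$, set
$$\nu_j(\psi)=h^{-q}\int_{|y-y_j|_\infty\le h/2}\int\psi\big(y,\,G_j(y)+h^2u\big)\,w(u)\,du\,dy,\qquad \nu_*=\frac1m\sum_j\sigma_j\nu_j .$$
The $\nu_j$ have disjoint supports inside a fixed cube. The measure $\nu_*$ has total variation $\|w\|_1$ and annihilates quadratic polynomials.

*One crease detects every plate.* Put
$$\tilde G(y)=G(y)+\sum_jb\big((y-y_j)/h\big)\big(G_j(y)+\sigma_jh^2-G(y)\big).$$
The summands have disjoint supports. On the $j$th support, $|G_j-G|\lesssim Lh^2$ and $|\nabla(G_j-G)|\lesssim Lh$. Thus $|\nabla\tilde G|\lesssim1$ and $\|\nabla^2\tilde G\|\lesssim L$. It follows that $(t-\tilde G(y))_+$ is $O(1)$-Lipschitz and $O(L)$-semiconvex.

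Over the $j$th plate we have $\tilde G=G_j+\sigma_jh^2$, so the $\nu_j$-integral of this function is $\sigma_jh^2$. Multiply it by a fixed smooth cutoff that equals $1$ on the cube containing the plates. By the product rule, we obtain an $O(1)$-Lipschitz, $O(L)$-semiconvex function $\phi_*$, supported inside a fixed cube $\mathcal C_*$, with
$$\nu_*(\phi_*)=h^2.\tag{9}$$

*A fixed statistic detects few plates.* Let $\psi$ be a fixed Borel function on $\mathcal C_*$, bounded by $1$ if $\alpha=0$ and $1$-Lipschitz if $\alpha=1$. Put $g=\psi$ or $g=\partial_t\psi$ respectively, extended by zero, so that $|g|\le1$. Integrating by parts when $\alpha=1$,
$$a_j:=h^{-2\alpha}\nu_j(\psi)=h^{-q}\int_{|z|_\infty\le h/2}\int g\big(y_j+z,\,G_j(y_j+z)+h^2u\big)\,w_\alpha(u)\,du\,dz .$$
Thus $|a_j|\lesssim1$, and $a_j$ depends only on $G_j$. For a set $J$ of indices and $j\notin J$, let $r_j$ be the minimum of $1$ and the distances $|y_j-y_i|_\infty$, $i\in J$. We claim that
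$$\mathbb E\big[a_j^2\mid (G_i)_{i\in J}\big]\lesssim(h/r_j)^q.\tag{10}$$

Choose $\rho=2^{-l}$ with $2\rho\le r_j<4\rho$. Since $2h\le r_j\le1$, we have $1\le l\le L$. Choose $k$ with $e:=y_j/\rho-k\in[-\frac12,\frac12]^q$, and condition on all coefficients except $(\xi,\zeta)=(\xi_{lk},\zeta_{lk})$. The corresponding summand of $G$ is supported within distance $5\rho/4<r_j$ of $y_j$. Hence the $G_i$ with $i\in J$ are now fixed, whereas
$$G_j(y_j+z)=G^0(z)+t+v\cdot z,\qquad t=\rho^2(\xi+\zeta\cdot e),\quad v=\rho\zeta,$$
for a fixed affine function $G^0$. The pair $(t,v)$ has density $O(\rho^{-q-2})$.

Because $h\le\rho$, we always have $|t+v\cdot z+h^2u|\le C\rho^2$ in the integral for $a_j$. Define $\tilde g(z,t')=g(y_j+z,G^0(z)+t')$ for $|z|_\infty\le h/2$ and $|t'|\le C\rho^2$, and $\tilde g=0$ elsewhere. Then $\|\tilde g\|_2^2\lesssim h^q\rho^2$, and $a_j=a(t,v)$, where
$$a(t,v)=h^{-q}\iint\tilde g(z,\,t+v\cdot z+h^2u)\,w_\alpha(u)\,du\,dz .$$
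Let $\mathcal F$ denote the Fourier transform in the scalar variable. We have
$$\mathcal Fa(\omega,v)=h^{-q}\,\hat w_\alpha(-h^2\omega)\int\mathcal F\tilde g(z,\omega)\,e^{i\omega v\cdot z}\,dz .$$
Plancherel's theorem in $v$, followed by (8), gives for $\omega\neq0$
$$\int|\mathcal Fa(\omega,v)|^2dv=\frac{(2\pi)^q\,|\hat w_\alpha(-h^2\omega)|^2}{h^{2q}|\omega|^q}\int|\mathcal F\tilde g(z,\omega)|^2dz\lesssim\int|\mathcal F\tilde g(z,\omega)|^2dz .$$
Hence $\iint a^2\,dt\,dv\lesssim h^q\rho^2$. Multiplying by the density bound proves (10).

Let $Z=\sum_ja_j^2$. The lattice has dimension $q$, so $\sum_{j\ne i}(h/|y_j-y_i|_\infty)^q\lesssim L$ for each $i$. Summing (10), and using $|a_j|\lesssim1$ for $j\in J$, we get
$$\mathbb E\big[Z\mid(G_i)_{i\in J}\big]\le C_0L(|J|+1).$$
Expand $Z^{r+1}=\sum_{j_1,\dots,j_r}a_{j_1}^2\cdots a_{j_r}^2Z$, and condition each term on $G_{j_1},\dots,G_{j_r}$. This gives $\mathbb EZ^{r+1}\le C_0L(r+1)\,\mathbb EZ^r$, and so $\mathbb EZ^r\le(C_0L)^rr!$. With $\lambda=(C_0L)^{-1/2}$, averaging over the signs yields
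$$\mathbb E\exp\Big(\pm\lambda\sum_j\sigma_ja_j\Big)\le\mathbb E\,e^{\lambda^2Z/2}\le\sum_{r\ge0}2^{-r}=2.\tag{11}$$

*Independent copies.* Divide $\mathcal C$ into $N^d$ cubes, and map $\mathcal C_*$ onto each by a similarity of ratio $s\asymp1/N$. Place an independent copy of $\nu_*$ in each cube, and let $\nu$ be their average. Then $\nu/\|w\|_1$ is a perturbation.

Transport the corresponding copies of $s^2\phi_*$ and add them. Their supports are disjoint, so the sum is $O(L)$-semiconvex and $O(1)$-Lipschitz. Add $CL|x-\pi|^2$, divide by $C'L$, and subtract the value at $\pi$. This gives $\phi\in\Phi$. Since $\nu$ annihilates quadratics, (9) gives $\nu(\phi)\gtrsim h^2/(N^2L)$.

On each cube, the pullback of $s^{-\alpha}\psi_i$ satisfies the hypothesis of the previous step. Hence
$$\nu(\psi_i)=\frac{(sh^2)^\alpha}{mN^d}\,X_i,$$
where $X_i$ is a sum of $N^d$ independent variables satisfying (11). By Markov's inequality, $\Pr\{|X_i|>x\}\le2^{N^d+1}e^{-\lambda x}$. With probability at least $1/2$, all $i$ therefore satisfy $|X_i|\le\lambda^{-1}(N^d+\log4n)$. Substituting $m=(2h)^{-(d-1)}$ completes the proof. ∎

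**Proof of Theorem 1** For the upper bound, use an $\epsilon/2$-net of $\Phi$ as the statistics.

For the lower bound, put $\theta=\delta/\epsilon$. Apply Lemma 7 with $N=\lfloor c_1\epsilon^{-1/2}\rfloor$, where $c_1$ is small enough that $\nu(\phi)>2\epsilon$. Take $\tau=c_2N^2\theta^4/\Lambda^2$, which lies in $[1,N^2]$ because $\epsilon^{1/5}\le\theta\le1$. For small $c_2$, the first term in Lemma 7 contributes at most $\delta/2$. By (3), the second must contribute at least $\delta/2$. Therefore
$$\log2n\gtrsim\theta^2\tau N^{d-2}\gtrsim\theta^6\Lambda^{-2}\epsilon^{-d/2}.\qquad∎$$

**Proof of Theorem 2** Put $r=(d-\alpha)/(d-1)\le2$, so that $\Gamma_\alpha=(\delta/\epsilon^{1+\beta})^r$.

For the upper bound, apply Theorem 3 with $M=\max\{1,(C_1\Lambda)^r\Gamma_\alpha\}$. If $\delta\le\epsilon/(C_1\Lambda)$, then $M\le\max\{1,\epsilon^{-\beta r}\}\le\epsilon^{-(d-\alpha)/2}$, as that theorem requires. Moreover $W\delta\le2C\epsilon/C_1\le\epsilon/2$ for large $C_1$. Algorithm 1 is thus an $(\epsilon,\delta)$-scheme with $\log n\lesssim\Lambda+\Lambda^3\Gamma_\alpha$.

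For the lower bound, write $H=\log2n$. Take $N=1$ if $\alpha=1$, and $N=\lceil H^{1/d}\rceil$ if $\alpha=0$. Put $h_0=C_2N\sqrt{\epsilon\Lambda}$.

If $h_0>1/4$, then $\alpha=0$ because $\epsilon$ is small. In that case $H\gtrsim(\epsilon\Lambda)^{-d/2}$, which suffices since $\delta\le1$.

Otherwise choose $h=2^{-L}\in[h_0,2h_0)$, so that $1\le L\le\Lambda$. For large $C_2$, Lemma 8 gives $\nu(\phi)>2\epsilon$. By (3),
$$\delta\lesssim\sqrt\Lambda\,(\epsilon\Lambda)^{(d+1)/2}H\quad(\alpha=1),\qquad \delta\lesssim\sqrt\Lambda\,(\epsilon\Lambda)^{(d-1)/2}H^{(d-1)/d}\quad(\alpha=0).$$
These give $H\gtrsim\Gamma_1\Lambda^{-(d+2)/2}$ and $H\gtrsim\Gamma_0\Lambda^{-d^2/(2(d-1))}$ respectively. Since $d^2/(d-1)\le d+2=K+1$, the theorem follows. ∎

**Proof of Corollary 9** For each integer $W\ge1$, let $\Phi_W$ be the set of $\phi\in\Phi$ such that $|\nu(\phi)|\le W\sup_{\psi\in\mathcal P}|\nu(\psi)|$ for every difference $\nu$ of two posterior laws. These sets are closed and cover the complete metric space $\Phi$. By Baire's theorem, one of them contains a relative neighbourhood of some $\phi_0$. For a fixed $t>0$, it then contains $(1-t)\phi_0+t\phi$ for every $\phi\in\Phi$. The defining inequality therefore holds on all of $\Phi$, with $W'=2W/t$ in place of $W$.

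Use a $\delta$-net of $\mathcal P$ as the statistics, and decode with any experiment consistent with the given numbers. Its statistics in $\mathcal P$ are within $4\delta$ of the true ones, so this is a $(4W'\delta,\delta)$-scheme. Now apply Theorem 1. ∎

**Proof of Corollary 10** Apply Lemma 8 to an $\epsilon^{K/2}$-net of $\mathcal P$, with $\alpha=1$, $N=1$ and $h\asymp\sqrt{\epsilon\Lambda}$ chosen as in the proof of Theorem 2. Then $\nu(\phi)>2\epsilon$ and $\log2n\lesssim p\Lambda$. Every $\psi\in\mathcal P$ therefore satisfies
$$|\nu(\psi)|\lesssim\sqrt\Lambda\,(\epsilon\Lambda)^{K/2}\,p\Lambda+\epsilon^{K/2}\lesssim p\,\epsilon^{K/2}\Lambda^{(K+3)/2}.\qquad∎$$
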